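# NECESSARY AND SUFFICIENT TAIL CONDITIONS FOR SELECTING A FIXED NUMBER OF CHANGE-POINTS VIA SAMPLE-SPLITTING

Claude

*Autonomous unpublished manuscript*

Cross-validation with odd–even sample-splitting selects the number $K$ of change-points without a penalty, and is meant to adapt to the error distribution. We determine exactly which distributions it adapts to. We consider least-squares segmentation with squared-error validation, nondegenerate i.i.d. errors in a fixed dimension, and a fixed number of location changes of fixed sizes, with spacings proportional to the sample size. The answer depends on $K$. Let $T(x)$ be the probability that an error exceeds $x$ in norm. For $K\ge2$, selection is consistent if and only if $x^2T(x)\to0$. For $K=1$, it is consistent if and only if $xT(x)\to0$. For $K=0$, it is consistent if and only if either the truncated second moment satisfies an iterated-logarithm weakening of slow variation, or $T$ is itself slowly varying. Even when both fail, at most one change is reported with probability tending to one. The candidate numbers may range from zero to the largest value that a half-sample permits. In particular, a finite variance always suffices in this setting, a guarantee that the BIC cannot give with any deterministic penalty.

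*Key words and phrases.* Cross-validation, heavy tails, least-squares, multiple change-point model, selection consistency, slow variation.

## 1. Introduction

The number of change-points in a sequence is usually estimated by penalizing the residual sum of squares. The appropriate penalty depends on the errors. It is logarithmic in the sample size for normal errors (Yao (1988)), whereas Yao and Au (1989) use a polynomial penalty tied to the number of finite moments. When the penalty is too small, least-squares places each large error in a segment of its own (Fearnhead and Rigaill (2019)).

Cross-validation (CV) avoids this choice. Arlot and Celisse (2011) applied it to heteroscedastic segmentation. Zou, Wang and Li (2020) proposed COPSS, which segments the odd observations, validates on the even ones, and then exchanges the two halves. For fixed jumps and proportional spacings, their consistency theorem requires six moments, together with an assumption on the accuracy of the fitted locations. Pein and Shah (2025) showed that very large jumps can defeat the procedure, and proved consistency for a modified criterion. They allow varying jump sizes and a slowly growing number of changes. However, they need sub-Gaussian errors for least-squares segmentation, or a Bernstein condition in their general theorem, and the largest candidate must be $o\{(\log\log n)^2\}$. Both articles present robustness to heavy tails as an advantage of CV, but neither theory covers Student's $t_3$ errors.

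This article asks for which error distributions COPSS is consistent. We give the complete answer for least-squares segmentation with i.i.d. errors, fixed jumps and proportional spacings. The criterion is scale free, so one might expect the answer to be the domain of attraction of the normal law, as for the Student statistic (Giné, Götze and Mason (1997)). Instead there are three different answers, for no change, one change and several changes, and none of them is that class. For example, under $t_{3/2}$ errors the procedure is consistent when there is exactly one change, and for no other number. When there is no change, it is consistent for light tails and for extremely heavy tails, but fails for power tails of index between zero and two.

The gain from one spurious change is a maximum of standardized partial sums. Limit laws for such maxima go back to Darling and Erdős (1956). See Einmahl (1989) and Dierickx and Einmahl (2016) for finite variance, Csörgő, Szyszkowicz and Wang (2003) for self-normalized sums, and Bertoin (1998) for laws close to a stable law. We need only the order of the maximum, but for arbitrary distributions, and we derive the required bounds directly. Our other main tool is a permutation argument that controls all large candidate models at once without any moment.

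Section 2 specifies the model and the criterion. Section 3 states and discusses the results, and Section 4 lists their limitations. The proofs are in the Appendix.

*Notation.* The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. For $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, let $\|z\|^2=\sum_i|z_i|^2$, with inner product $\langle\cdot,\cdot\rangle$, and let $z^\circ$ be $z$ with its sample mean subtracted. A set $\mathcal T\subset\{1,\dots,n-1\}$ cuts $(0,n]$ into segments, and $P_{\mathcal T}$ replaces each entry by the mean of its segment. Put
$$G_L(z)=\max_{|\mathcal T|=L}\|P_{\mathcal T}z^\circ\|.$$
Then $G_L$ is a seminorm, is nondecreasing in $L$, and satisfies $G_L(z)\le\|z\|$. Its square is the largest reduction in the residual sum of squares available from $L$ change-points. The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

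## 2. Model and selection criterion

### 2.1. Model

We observe $X_1,\dots,X_{2n}\in\mathbb R^d$, where
$$X_t=\mu_j+\varepsilon_t,\qquad \tau_j<t\le\tau_{j+1},\quad j=0,\dots,K,\tag{1}$$
with $\tau_0=0$ and $\tau_{K+1}=2n$.

**ASSUMPTION 1 (Signal).** The quantities $d$, $K$ and $\mu_0,\dots,\mu_K$ do not depend on $n$, consecutive $\mu_j$ are distinct, and $\liminf_n\min_j(\tau_{j+1}-\tau_j)/n>0$.

**ASSUMPTION 2 (Noises).** The $\varepsilon_t$ are independent copies of a vector $\varepsilon$ whose law $F$ does not depend on $n$ and is not a point mass.

No moment, symmetry or continuity is assumed. Define
$$T(x)=\Pr(|\varepsilon|>x),\qquad H(x)=\mathbb E\big[|\varepsilon|^21\{|\varepsilon|\le x\}\big].$$
With $\ell(t)=\log(e+\log t)$ for $t\ge1$, define also
$$\Lambda(x)=\sup_{0<y\le x}H(y)\,\ell(x/y).\tag{2}$$

### 2.2. Criterion

For $i=1,\dots,n$, write
$$O_i=X_{2i-1}=\theta^O_i+U_i,\qquad E_i=X_{2i}=\theta_i^E+V_i,$$
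where $U_i=\varepsilon_{2i-1}$ and $V_i=\varepsilon_{2i}$. Let $\widehat{\mathcal T}_L^O$ minimize $\|O-P_{\mathcal T}O\|^2$ over $|\mathcal T|=L$, with ties broken by a fixed rule. Define $\widehat{\mathcal T}_L^E$ in the same way. This is the algorithm that Zou, Wang and Li (2020) call optimal partitioning, and their criterion is
$$\mathrm{CV}(L)=\|E-P_{\widehat{\mathcal T}^O_L}O\|^2+\|O-P_{\widehat{\mathcal T}^E_L}E\|^2.\tag{3}$$
The estimate $\widehat K_n$ is the smallest minimizer of (3) over $0\le L\le K_n^{\mathrm U}$. As in Pein and Shah (2025), $L=0$ is a candidate. Throughout, $K_n^{\mathrm U}$ is any sequence with
$$K+1\le K_n^{\mathrm U}\le n-1.\tag{4}$$
We call $\widehat K_n$ consistent if $\Pr(\widehat K_n=K)\to1$.

## 3. Exact conditions for consistency

### 3.1. Main results

We begin with a sequence that has no change.

**THEOREM 1.** *Suppose that Assumptions 1–2 hold and $K=0$.*

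(i) *For every $F$, $\Pr(\widehat K_n\le1)\to1$.*

(ii) *$\widehat K_n$ is consistent if and only if, as $x\to\infty$, either*
$$H(x)/\Lambda(x)\to0,\tag{5}$$
*or*
$$T\text{ is everywhere positive and }T(2x)/T(x)\to1.\tag{6}$$

**REMARK 1.** If $H$ is slowly varying, then $\liminf\Lambda(x)/H(x)\ge\ell(t)$ for every $t$, so (5) holds. For $d=1$, slow variation of $H$ characterizes the domain of attraction of the normal law. It holds whenever $x^2T(x)\to0$, because $H(x)-H(x/t)\le x^2T(x/t)$.

Condition (5) is strictly weaker than slow variation. Let $|\varepsilon|$ equal $x_k=(k+1)!$ with probability $2^{k-1}/x_k^2$ for $k\ge1$, and zero otherwise. Then $H=2^k-1$ on $[x_k,x_{k+1})$, so $H$ is not slowly varying. Yet on that interval $\Lambda/H\ge\ell(k+1)/3$ for $k\ge2$.

Changes in the signal lead to different conditions.

**THEOREM 2.** *Suppose that Assumptions 1–2 hold.*

(i) *If $K=1$, then $\widehat K_n$ is consistent if and only if $xT(x)\to0$.*

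(ii) *If $K\ge2$, then $\widehat K_n$ is consistent if and only if $x^2T(x)\to0$.*

These equivalences hold for each individual signal satisfying Assumption 1 and each sequence satisfying (4). Table 1 lists their consequences for common tails. For its $K=0$ column, note that $T(x)\sim cx^{-\alpha}$ gives $\Lambda(x)\asymp H(x)\asymp x^{2-\alpha}$ when $0<\alpha<2$, and a slowly varying $H$ when $\alpha\ge2$.

**TABLE 1.** *Consistency of $\widehat K_n$. In the last four rows, $T(x)\sim cx^{-\alpha}$.*

| Tail | Example | $K=0$ | $K=1$ | $K\ge2$ |
|---|---|---|---|---|
| Slowly varying | $T(x)\sim1/\log x$ | Yes | No | No |
| $0<\alpha\le1$ | Cauchy | No | No | No |
| $1<\alpha<2$ | $t_{3/2}$ | No | Yes | No |
| $\alpha=2$ | $t_2$ | Yes | Yes | No |
| $\alpha>2$ | $t_3$ | Yes | Yes | Yes |

### 3.2. Interpretation and comparison with the BIC

Informally, CV rejects a spurious feature when its gain in the training half is much larger than the sample variance of the errors. Zou, Wang and Li (2020) identified this mechanism for light tails, where one spurious change gains a multiple of $\log\log n$.

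Two spurious changes can isolate the largest error, whose square dominates the sample variance for every unbounded $F$. They are therefore rejected, which explains Theorem 1(i). A single change cannot isolate an interior observation, and its gain dominates the sample variance under (5). Under (6), one observation dominates all the others, and the half containing it produces a very poor prediction of the other half. Since (3) trains on both halves, this prediction is always counted. In the remaining cases, the two halves can contain matching clusters of large errors, which imitate a real change.

When $K=1$ and the tails are heavy, the fit with two changes abandons the true change and isolates the largest error. The dangerous competitor, with one true and one spurious change, is then never offered to the criterion. When $K\ge2$, the same attraction to large errors spoils the fit of the correct size.

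By Remark 1, Theorems 1–2 give consistency for every $K$ whenever the variance is finite. No choice of penalty gives the BIC this property. Let $\mathrm{RSS}_L$ be the least residual sum of squares of the full sample with $L$ change-points, and let
$$\mathrm{BIC}(L)=n\log\{\mathrm{RSS}_L/(2n)\}+L\zeta_n.$$

**PROPOSITION 1.** *Let $d=1$ and $K_n^{\mathrm U}\ge2$. For every deterministic sequence $\zeta_n\ge0$, there is a model satisfying Assumptions 1–2, with $K\le1$ and symmetric errors of finite variance, for which the minimizer of the BIC over $0\le L\le K_n^{\mathrm U}$ is not consistent.*

### 3.3. An extension

Zou, Wang and Li (2020) treat regression and other parametric models by applying the criterion to scores. The law of a centered score generally differs between segments. The next result covers this situation when the reference parameter and the weight matrix are fixed.

**THEOREM 3.** *Suppose that Assumption 1 holds and that the errors are independent, with law $F_j$ on segment $j$. If each $F_j$ is fixed, nondegenerate, and has mean zero and finite variance, then $\widehat K_n$ is consistent.*

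For such signals and least-squares segmentation, this reduces six moments to two. It also removes the assumption on the fitted locations and allows $K_n^{\mathrm U}=n-1$.

## 4. Concluding remarks

Under Assumptions 1–2, we have characterized the error distributions for which least-squares COPSS is consistent. Three limitations remain. First, the signal is fixed, so the results do not contain those of Pein and Shah (2025) on varying jumps and growing $K$. Second, the proofs use exact least-squares segmentation. Binary segmentation does not revise its first split, so we would expect different conditions for it. Third, the results give no rates. For light tails, the gain from one spurious change exceeds the variance only by a factor of order $\log\log n$, so convergence may be slow.

## APPENDIX: PROOFS

Assumptions 1–2 are in force until the proof of Theorem 3. Besides textbook inequalities, we use three published results.

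*Fuk–Nagaev inequality* (Nagaev (1979), Corollary 1.8, combined with Etemadi's maximal inequality). For independent centered real variables $Y_i$ and $t>0$, with absolute constants,
$$\Pr\Big(\max_k\Big|\sum_{i\le k}Y_i\Big|\ge t\Big)\le\frac{C\sum_i\mathbb E|Y_i|^3}{t^3}+C\exp\Big(-\frac{ct^2}{\sum_i\mathbb EY_i^2}\Big).$$

*Bernstein inequality for permutations* (Bercu, Delyon and Rio (2015), Theorem 4.3). For a real $n\times n$ array with $\sum_{i,j}a_{ij}=0$ and a uniform permutation $\pi$, with an absolute constant,
$$\Pr\Big(\Big|\sum_ia_{i\pi(i)}\Big|\ge t\Big)\le4\exp\Big(-\frac{ct^2}{n^{-1}\sum_{i,j}a_{ij}^2+t\max_{i,j}|a_{ij}|}\Big).$$

*Darling's theorem* (Darling (1952); see also Maller and Resnick (1984)). Under (6), $\sum_{t\le 2n}|\varepsilon_t|/\max_{t\le 2n}|\varepsilon_t|\to1$ in probability.

We next record some elementary facts. Direct calculation gives
$$G_1(z)=\max_{1\le k<n}\Big\{\frac n{k(n-k)}\Big\}^{1/2}\Big|\sum_{i\le k}z_i^\circ\Big|.\tag{A.1}$$
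If the only nonzero entry of $z$ is $z_i=u$, it follows that
$$|u|/(2\sqrt n)\le G_1(z)\le|u|\{i^{-1/2}+(n+1-i)^{-1/2}\}.\tag{A.2}$$
For every $a\in\mathbb R^d$, with $I$ ranging over the segments of $\mathcal T$,
$$\|P_{\mathcal T}z^\circ\|^2\le\sum_I|I|^{-1}\Big|\sum_{i\in I}(z_i-a)\Big|^2.\tag{A.3}$$

We have $1\le\ell(t)\le t$, $\ell(tt')\le\ell(t)+\ell(t')$ and $\ell(2t)\le4\ell(t)/3$. Hence $\Lambda\ge H$, $\Lambda$ increases to infinity, and
$$\Lambda(2x)\le\tfrac43\max\{\Lambda(x),H(2x)\}.\tag{A.4}$$
Since $H(y)\le y^2$, we also have, for $x\ge y_1$,
$$\sup_{y\le y_1}H(y)\ell(x/y)\le H(y_1)\ell(x/y_1)+y_1^2.\tag{A.5}$$

Let $a_L^O=P_{\widehat{\mathcal T}_L^O}O^\circ$, so that $\|a_L^O\|=G_L(O)$, and let $e_L^O=a_L^O-(\theta^E)^\circ$. Define $a_L^E$ and $e_L^E$ by exchanging the halves. Put
$$D_L=\|e_L^O\|^2+\|e_L^E\|^2,\qquad R_L=\langle e_L^O,V^\circ\rangle+\langle e_L^E,U^\circ\rangle.$$
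Separating the sample means in (3) gives
$$\mathrm{CV}(L)=D_L-2R_L+\text{a term not depending on }L.\tag{A.6}$$

Finally, let
$$M=\max_{t\le2n}|\varepsilon_t|,\qquad s^2=(\|U^\circ\|^2+\|V^\circ\|^2)/n.$$
Let $N_1\ge\dots\ge N_{2n}$ be the numbers $|U_i^\circ|$ and $|V_i^\circ|$ in decreasing order, and put $\Gamma_r=\sum_{j\le r}N_j^2$. Any $r$ entries can be isolated with $2r$ change-points. Therefore, for $2r\le n-1$,
$$G_{2r}(U)^2+G_{2r}(V)^2\ge\Gamma_r\ge rs^2/2.\tag{A.7}$$

We establish eight lemmas before proving the theorems.

**LEMMA 1 (One change against none).**

(i) *If $G_1(O)>4G_1(E)$ or $G_1(E)>4G_1(O)$, then $\mathrm{CV}(1)>\mathrm{CV}(0)$.*

(ii) *If $2G_1(O-E)<\min\{G_1(O),G_1(E)\}$, then $\mathrm{CV}(1)<\mathrm{CV}(0)$.*

PROOF. We have
$$\mathrm{CV}(1)-\mathrm{CV}(0)=\{G_1(O)^2-2\langle a_1^O,E\rangle\}+\{G_1(E)^2-2\langle a_1^E,O\rangle\}.$$
Also $|\langle a_1^O,z\rangle|\le G_1(O)G_1(z)$ for every $z$, and likewise for $a_1^E$. The difference is thus at least $G_1(O)^2+G_1(E)^2-4G_1(O)G_1(E)$, which proves (i). The first bracket equals $-G_1(O)^2+2\langle a_1^O,O-E\rangle$, which is negative under the hypothesis of (ii). The same holds for the second bracket. □

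**LEMMA 2 (Tails).**

(i) *Under (5), $\Lambda(x)=o(x^2)$ and $x^2T(x)=o\{\Lambda(x)\}$.*

(ii) *If both (5) and (6) fail, there are $\delta\in(0,1)$ and arbitrarily large $x$ such that*
$$T(x)-T(2x)\ge\delta\{T(x)+\Lambda(x)/x^2\}.\tag{A.8}$$

PROOF. (i) By (5) and (A.4), $\Lambda(2x)\le4\Lambda(x)/3$ for large $x$. This gives the first claim, and also
$$x^2T(x)\le\sum_{j\ge0}4^{-j}H(2^{j+1}x)=o\{\Lambda(x)\}.$$

(ii) Write $p(x)=T(x)-T(2x)$ and $\lambda(x)=\Lambda(x)/x^2$. We assume $p=o(T+\lambda)$ and deduce (5) or (6). Bounded support implies (5), so suppose $T>0$ and put $\kappa=\lambda/T$. Since $H(2x)\le\Lambda(x)+4x^2p(x)$, (A.4) gives
$$\lambda(2x)\le\lambda(x)/3+4p(x)/3.$$

Suppose first that $\liminf\kappa<B<\infty$. Uniformly over large $x$ with $\kappa(x)\le B$, we have $p(x)=o\{T(x)\}$, and hence $\kappa(2x)\le B/3+o(1)\le B$. Thus $\kappa\le B$ along some sequence $2^jx_0$, $j\ge0$. It follows that $T(2^{j+1}x_0)/T(2^jx_0)\to1$, and monotonicity of $T$ gives (6).

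Otherwise $\kappa\to\infty$. For fixed $t>1$,
$$H(x)\le H(x/t)+x^2T(x/t)\le\Lambda(x)\{1/\ell(t)+t^2/\kappa(x/t)\}.$$
Letting $x\to\infty$ and then $t\to\infty$ gives (5). □

Let $F_x$ denote $F$ conditioned on $|\varepsilon|\le x$.

**LEMMA 3 (Upper bound for one change).** *Suppose that $T(x)\le1/2$ and $0<n\Lambda(x)\le x^2$. If $\xi_1,\dots,\xi_n$ are i.i.d. with law $F_x$, then for all $A\ge1$,*
$$\Pr\{G_1(\xi)>A\Lambda(x)^{1/2}\}\le C/A,$$
*where $C$ depends only on $d$.*

PROOF. Write $\Lambda=\Lambda(x)$ and $S_k=\sum_{i\le k}(\xi_i-\mathbb E\xi_i)$. By (A.3) and time reversal, it suffices to prove the bound for $\max_{k\le n}|S_k|/\sqrt k$, and only for large $A$. Let $J=\lfloor\log_2n\rfloor$ and $y_j=(2^j\Lambda)^{1/2}$ for $0\le j\le J$. Then $x/y_j\ge2^{(J-j)/2}$ and $\mathbb E|\xi_1|^2\le2\Lambda$.

For $2^j\le k<2^{j+1}$, split each $\xi_i$ according to whether $|\xi_i|\le y_j$, and center both parts. The large parts contribute to $|S_k|$ at most
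$$B_j=\sum_{i<2^{j+1},\,i\le n}\Big(|\xi_i|1\{|\xi_i|>y_j\}+\mathbb E\big[|\xi_i|1\{|\xi_i|>y_j\}\big]\Big).$$
Summing a geometric series gives
$$\mathbb E\sum_j\frac{B_j}{y_j}\le\frac4\Lambda\,\mathbb E\Big[|\xi_1|\sum_{j:\,y_j<|\xi_1|}y_j\Big]\le C.$$
Hence $B_j\le Ay_j$ for all $j$, except with probability $C/A$.

Apply the Fuk–Nagaev inequality to each coordinate of the small parts. The probability that their contribution exceeds $Ay_j$ for some $k<2^{j+1}$ is at most
$$\frac{C\,\mathbb E[|\xi_1|^31\{|\xi_1|\le y_j\}]}{A^3\Lambda y_j}+C\exp\{-cA^2\Lambda/H(y_j)\}.$$
The first terms sum over $j$ to at most $C\mathbb E|\xi_1|^2/(A^3\Lambda)\le C/A^3$. Since $\Lambda/H(y_j)\ge\ell(x/y_j)\ge c\log(2+J-j)$, the second terms sum to at most $C/A$ for large $A$. Outside these events, $|S_k|\le2A(k\Lambda)^{1/2}$ for all $k$. □

**LEMMA 4 (Lower bound for one change).** *There are $y_0,c>0$, depending on $F$ and with $H(y_0)>0$, such that the following holds. If $y=y_n\ge y_0$ and $\rho=nH(y)/y^2\to\infty$, then $G_1(U)^2\ge cH(y)\ell(\rho)$ w.h.p.*

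PROOF. Choose $y_0$ so that the restriction of $F$ to the ball of radius $y_0$ has at least two support points. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then $\mathbb E[|u-\varepsilon'|^21\{|\varepsilon'|\le y_0\}]\ge c|u|^2$ for all $u$. Consequently, some coordinate of the symmetric vector
$$Y=(\varepsilon-\varepsilon')1\{|\varepsilon|\le y,\ |\varepsilon'|\le y\},$$
say the first, has variance $v\ge cH(y)$. It is bounded by $2y$.

Consider the integers $j$ with $n\rho^{-1/2}\le2^j\le n/4$. There are at least $c\log\rho$ of them, and they are positive because $\rho\le n$. For each of them, set
$$W_j=\sum_{2^j<i\le3\cdot2^{j-1}}(U_i-U_{i+2^{j-1}}).$$
The $W_j$ are independent. With $S_k=\sum_{i\le k}U_i^\circ$, we have $W_j=2S_{3\cdot2^{j-1}}-S_{2^j}-S_{2^{j+1}}$. Thus (A.1) gives $|W_j|\le C2^{j/2}G_1(U)$.

Write $W_j=W_j'+W_j''$, where $W_j'$ collects the pairs in which both norms are at most $y$. Exchanging the two members of each remaining pair preserves the law, fixes $W_j'$ and negates $W_j''$. For first coordinates, therefore,
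$$\Pr(W_{j,1}\ge t)\ge\tfrac12\Pr(W'_{j,1}\ge t).$$
Here $W_j'$ is a sum of $2^{j-1}$ independent copies of $Y$. The Berry–Esseen error for its first coordinate is at most $Cy/(2^jv)^{1/2}\le C\rho^{-1/4}$. Taking $t=(2^{j-1}v\log\log\rho)^{1/2}$ gives $\Pr(W_{j,1}\ge t)\ge(\log\rho)^{-2/3}$ for large $\rho$. At least one of these events occurs, except with probability at most $\exp\{-c(\log\rho)^{1/3}\}$. □

**LEMMA 5 (Gains relative to the sample variance).**

(i) *$1/s=O_p(1)$, and $\mathbb E[s^21\{M\le x\}]\le2H(x)$ for all $x$.*

(ii) *If $F$ has unbounded support, then $s=o_p(M)$, and $\max\{G_2(U),G_2(V)\}\ge M/3$ w.h.p.*

(iii) *For every $F$, $\{G_2(U)^2+G_2(V)^2\}/s^2\to\infty$ in probability.*

(iv) *Under (5), $G_1(U)/s\to\infty$ in probability.*

PROOF. (i) We have
$$\tfrac12\sum_{j\le n/2}|U_{2j}-U_{2j-1}|^2\le ns^2\le\sum_{t\le 2n}|\varepsilon_t|^2.$$
The left side is at least $cn$ w.h.p., by the law of large numbers applied to truncated summands. The right side gives the second claim.

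(ii) Here $M\to\infty$ in probability. For fixed $y$,
$$s^2\le2y^2+M^2n^{-1}\#\{t:|\varepsilon_t|>y\},$$
so $s^2/M^2\le2T(y)+o_p(1)$. Letting $y\to\infty$ proves the first claim. The second follows from $\max\{G_2(U),G_2(V)\}\ge N_1$ and $2N_1\ge M-|U_1|-|V_1|$.

(iii) For unbounded support, use (ii). For bounded support, $s$ is bounded, and Lemma 4 with $y=y_0$ gives $G_2(U)\ge G_1(U)\to\infty$.

(iv) Let $x=x_n$ be the smallest number of the form $2^jy_0$, $j\ge0$, with $x^2\ge n\Lambda(x)$. It exists by Lemma 2(i) and tends to infinity. By minimality, $x^2\le4n\Lambda(x)$ for large $n$. Lemma 2(i) also gives $nT(x)\to0$. Hence, by (i), $s^2=O_p\{H(x)\}=o_p\{\Lambda(x)\}$.

By (A.5), for large $n$ there is $y\in[y_0,x]$ with $H(y)\ell(x/y)\ge\Lambda(x)/2$. Condition (5) forces $t=x/y\to\infty$, and eventually
$$nH(y)/y^2\ge t^2/\{8\ell(t)\}\ge t.$$
Lemma 4 now gives $G_1(U)^2\ge c\Lambda(x)$ w.h.p. □

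The next lemma removes the need for a small upper bound on $L$. It bounds the validation term using the largest errors of both halves. By (A.7), overfitting incurs a loss of this size, because (3) trains on both halves.

**LEMMA 6 (Validation term).**

(i) *For fixed $L$, $R_L=O_p(sD_L^{1/2})$.*

(ii) *Write $r=r(L)=\lfloor(L-K)/2\rfloor$. For every $\eta>0$,*
$$\lim_{r_0\to\infty}\limsup_{n\to\infty}\Pr\big\{|R_L|>\eta(D_L+\Gamma_r)\text{ for some }L\le n-1\text{ with }r\ge r_0\big\}=0.$$

PROOF. By symmetry, we treat only $\langle e_L,V^\circ\rangle$, where $e_L=e_L^O$. Represent $V_i=v_{\pi(i)}$, where $v$ is an i.i.d. sample and $\pi$ is an independent uniform permutation. Condition on $(U,v)$. This fixes $s$, all $\Gamma_r$ and all $e_L$.

Both $e_L$ and $v^\circ$ sum to zero. The inner product therefore has conditional mean zero and variance
$$(n-1)^{-1}\sum_{i,j}(e_{L,i}^\top v_j^\circ)^2\le2s^2\|e_L\|^2.$$
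This proves (i).

For (ii), put $Q_L=\|e_L\|^2+\Gamma_r$. Since $\eta$ is arbitrary, it suffices to bound the inner product by $2\eta Q_L$. Let $m=\lceil n^{1/8}\rceil$, and write $v^\circ=v'+v''$, where $v''$ retains the $m$ entries of largest norm.

*Small entries.* We have $|v_j'|^2\le N_m^2\le\Gamma_r/(r\wedge m)$. The array $a_{ij}=e_{L,i}^\top v_j'$ sums to zero. Using (A.7),
$$n^{-1}\sum_{i,j}a_{ij}^2\le s^2Q_L\le2Q_L^2/r,\qquad\max_{i,j}|a_{ij}|\le Q_L/(r\wedge m)^{1/2}.$$
By the Bernstein inequality, the contribution of $v'$ exceeds $\eta Q_L$ in absolute value with probability at most $4\exp\{-c_\eta(r\wedge m)^{1/2}\}$. The sum of these bounds over $L$ is at most
$$8\sum_{r\ge r_0}e^{-c_\eta\sqrt r}+4ne^{-c_\eta\sqrt m},$$
which vanishes in the stated double limit.

*Large entries.* Define
$$\mathcal B=\{i:\ |e_{L,i}|>\eta Q_L^{1/2}/m\text{ for some }L\text{ with }r\ge1\}.$$
Every entry of $v''$ has norm at most $N_1\le Q_L^{1/2}$. If $\pi$ places none of the $m$ retained entries in $\mathcal B$, they contribute at most $\eta Q_L$, simultaneously for all $L$. It remains to bound $|\mathcal B|$.

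Each $L$ contributes at most $m^2/\eta^2$ indices to $\mathcal B$. The values of $L$ with $r\le\sqrt n$ thus contribute at most $2\sqrt n\,m^2/\eta^2$ in total.

For $r>\sqrt n$, we have $Q_L\ge\sqrt n\,s^2/2$. Moreover, $|e_{L,i}|\le U_i^*+C$ for all $L$, where
$$U_i^*=\max_{I\ni i}|I|^{-1}\sum_{k\in I}|U_k^\circ|$$
and $I$ ranges over intervals. By Lemma 5(i), $n^{1/4}s/m\to\infty$ in probability. So, on an event determined by $(U,v)$ that holds w.h.p., every index contributed by these $L$ satisfies $U_i^*>\eta n^{1/4}s/(3m)$. The Hardy–Littlewood maximal inequality gives $\sum_i(U_i^*)^2\le Cns^2$. There are therefore at most $C\sqrt n\,m^2/\eta^2$ such indices.

On that event, the conditional probability that a retained entry falls in $\mathcal B$ is at most $m|\mathcal B|/n\le Cm^3/(\eta^2\sqrt n)\to0$. □

**LEMMA 7 (Estimation error).**

(i) *There is $Z=O_p(s^2)$ such that, simultaneously for $0\le q\le n-1-K$,*
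$$D_{K+q}\ge\{G_q(U)^2+G_q(V)^2\}/2-Z.$$

(ii) *If $L<K$, then $D_L\ge cn$ for large $n$.*

(iii) *If $G_K(U)^2+G_K(V)^2+s^2=o_p(n)$, then $D_K=O_p(s^2)$.*

(iv) *If $F$ has unbounded support, there is a constant $A_0$ such that, w.h.p., $M>A_0\sqrt n$ implies $D_L\ge M^2/36$ for all $L\ge2$.*

PROOF. The triangle inequality gives $\|e_L^O\|\ge G_L(U)-C\sqrt n$, and likewise for the other half. Part (iv) thus follows from Lemma 5(ii). The other parts are immediate if $K=0$. Suppose $K\ge1$. By symmetry, we treat only the odd half.

Write $\theta=\theta^O$, and let $\mathcal T^*$ be its set of change-points. For large $n$, this set has $K$ points and its segments have length at least $cn$. Also $\|\theta^O-\theta^E\|\le C$, since the two sequences differ in at most $K$ entries.

For $P=P_{\mathcal T}$, put $b=\theta-P\theta$ and $f=PO^\circ-\theta^\circ$. Then
$$\|f\|^2=\|PU^\circ\|^2+\|b\|^2,\qquad\|O-PO\|^2=\|U^\circ\|^2-\|PU^\circ\|^2+\|b\|^2+2\langle b,U^\circ\rangle.\tag{A.9}$$
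When $\mathcal T=\widehat{\mathcal T}_L^O$, we have $\|e_L^O-f\|\le C$. We claim that there is $Z_0=O_p(s^2)$ such that, simultaneously for all $\mathcal T$,
$$|\langle b,U^\circ\rangle|\le\|b\|^2/4+Z_0.\tag{A.10}$$

*Verification of (A.10).* Let $\Delta$ be the least distance between distinct values among $\mu_0,\dots,\mu_K$. On a segment $I$ of $\mathcal T$,
$$\sum_{i\in I}|b_i|\le\frac1{|I|}\sum_{i,k\in I}|\theta_i-\theta_k|\le\frac1{\Delta|I|}\sum_{i,k\in I}|\theta_i-\theta_k|^2=\frac2\Delta\sum_{i\in I}|b_i|^2.$$
The vector $b$ vanishes on segments where $\theta$ is constant. The other segments are cut by $\mathcal T^*$ into at most $2K$ intervals. Each of these has an endpoint in $\mathcal T^*$, and on each $b$ is constant and bounded by $C$. Hence the inequality in (A.10) holds with $Z_0=CZ_1$, where
$$Z_1=\max_I\Big(\Big|\sum_{i\in I}U_i^\circ\Big|-\Delta|I|/8\Big)_+$$
and the maximum is over intervals with an endpoint in $\mathcal T^*$.

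To bound $Z_1$, condition on the two unordered samples. Let $S_k$ be the partial sums of $U^\circ$ from a fixed position in a fixed direction. Under sampling without replacement, $S_k/k$ is a reverse martingale and $\mathbb E|S_k|^2\le ks^2$. Doob's inequality gives the first bound below. The second follows by summing $L^2$ norms over dyadic blocks:
$$\mathbb E\max_{k\ge h}|S_k/k|^2\le4s^2/h,\qquad\mathbb E\max_{k\le h}|S_k|^2\le Chs^2.\tag{A.11}$$
Take $h=\lceil As^2\rceil$ with $A\ge1$. Except with conditional probability $C/A$, no interval of length at least $h$ contributes to $Z_1$, and the shorter intervals contribute at most $As\sqrt h$. Since $1/s=O_p(1)$, this gives $Z_1=O_p(s^2)$.

*Proof of (i).* Choose a set of $K+q$ points that contains $\mathcal T^*$ and an optimal $q$-point segmentation of $U$. Its residual sum of squares is at most $\|U^\circ\|^2-G_q(U)^2$. For $\mathcal T=\widehat{\mathcal T}^O_{K+q}$, optimality and (A.9)–(A.10) therefore give
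$$\|PU^\circ\|^2\ge G_q(U)^2+\|b\|^2/2-2Z_0.\tag{A.12}$$
Now use $\|e_{K+q}^O\|^2\ge\|f\|^2/2-C$ and $1/s=O_p(1)$.

*Proof of (ii).* Let $w\le cn$ be an integer, with $c$ small. If some true change has no point of $\mathcal T$ within distance $w$, then $\|b\|^2\ge w\Delta^2/2$. When $|\mathcal T|<K$, this applies with $w=\lfloor cn\rfloor$.

*Proof of (iii).* Taking $q=0$ in (A.12) gives $\|b\|^2\le2G_K(U)^2+4Z_0=o_p(n)$. By the preceding paragraph, each true change is within $o_p(n)$ of an estimated one. There are exactly $K$ estimated changes, so all estimated segments have length at least $cn$ w.h.p. The second bound in (A.11), with $h=n$, then gives $\|PU^\circ\|^2=O_p(s^2)$. Using (A.12) again gives $\|b\|^2=O_p(s^2)$, and (A.9) completes the proof. □

**LEMMA 8 (Comparison with the true size).** *Suppose that $D_K=O_p(s^2)$.*

(i) *If $L$ is fixed and $D_L/s^2\to\infty$ in probability, then $\mathrm{CV}(L)>\mathrm{CV}(K)$ w.h.p.*

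(ii) *W.h.p., $\mathrm{CV}(L)>\mathrm{CV}(K)$ for all $K+2\le L\le n-1$.*

PROOF. By Lemma 6(i), $D_K-2R_K=O_p(s^2)$. Under the hypothesis of (i), the same lemma gives $D_L-2R_L=D_L\{1+o_p(1)\}$. Now (A.6) proves (i).

By Lemmas 5(iii) and 7(i), part (i) applies to each fixed $L\ge K+2$. For large $L$, use Lemma 6(ii) with $\eta=1/10$. Outside its exceptional event, Lemma 7(i) and (A.7) give, whenever $r(L)\ge r_0$,
$$D_L-2R_L\ge\tfrac45D_L-\tfrac15\Gamma_r\ge\tfrac15\Gamma_r-|Z|\ge r_0s^2/10-|Z|.$$
Both $Z$ and $D_K-2R_K$ are $O_p(s^2)$ and do not depend on $L$ or $r_0$. Letting $n\to\infty$ and then $r_0\to\infty$ proves (ii). □

The necessity proofs use the following coupling. Given the positions and values of the errors whose norm exceeds $x$, the other errors are i.i.d. with law $F_x$. Place independent draws from $F_x$ at the exceptional positions as well. This produces i.i.d. sequences $\xi,\xi'$ with law $F_x$ such that $g=U-\xi$ and $g'=V-\xi'$ are supported on those positions. Each added draw is $O_p(1)$ as $x\to\infty$.

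**PROOF OF THEOREM 1.** Since $D_0=0$, Lemma 8(ii) proves (i). It also reduces (ii) to comparing $L=1$ with $L=0$. Because $K=0$, Lemma 1 applies with $U,V$ in place of $O,E$.

*Sufficiency of (5).* We have $D_1\ge G_1(U)^2$. Apply Lemmas 5(iv) and 8(i).

*Sufficiency of (6).* Replace one error of norm $M$ by zero, breaking ties at random, and call the resulting sequences $U',V'$. Given the unordered pooled sample, each error has a uniformly distributed position. By subadditivity and (A.2), the conditional expectation of $G_1(U')+G_1(V')$ is at most
$$4n^{-1/2}\Big(\sum_t|\varepsilon_t|-M\Big).$$
This is $o_p(M/\sqrt n)$ by Darling's theorem. By (A.2), the half containing the removed error has $G_1\ge\{1/2-o_p(1)\}M/\sqrt n$. The other half has $G_1=o_p(M/\sqrt n)$. Lemma 1(i) applies.

*Necessity.* Suppose that both conditions fail. Let $x\to\infty$ through values satisfying (A.8), and take $n=\lfloor\delta/T(x)\rfloor$. Then $n\to\infty$, and eventually
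$$n\Lambda(x)\le x^2,\qquad nT(x)\le1,\qquad n\{T(x)-T(2x)\}\ge\delta^2/2.$$

Fix an integer $m$, to be chosen below. Partition $\{u:x<|u|\le2x\}$ into at most $(Cm)^d$ Borel sets of diameter at most $x/m$. One of them, $B$, satisfies $nF(B)\ge\delta^2/\{2(Cm)^d\}$. Fix $u\in B$.

Let $w=\lfloor n/(4m)\rfloor$, and divide $(mw,2mw]$ into $m$ windows of length $w$. Let $\Omega$ be the event that each of $U$ and $V$ has exactly one entry in $B$ in each window, and that all other entries have norm at most $x$. Then
$$\Pr(\Omega)=\{wF(B)\}^{2m}\{1-T(x)\}^{2n-2m},$$
which is bounded away from zero.

Condition on $\Omega$ and use the coupling. By Lemma 3, there is $A$, not depending on $m$, such that for large $x$ the following hold together with conditional probability at least $1/2$:

- both $G_1(\xi)$ and $G_1(\xi')$ are at most $Ax/\sqrt n$;
- at each exceptional position, the entry of $g$ or $g'$ is within $2x/m$ of $u$.

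Up to any index, the numbers of exceptional positions in the two halves differ by at most one. The partial sums of $g-g'$ are therefore bounded in norm by $|u|+4x\le6x$. They vanish up to $mw$ and are constant from $2mw$ onward. Since eventually $n/5\le mw\le n/4$, (A.1) gives $G_1(g-g')\le Cx/\sqrt n$, with $C$ absolute.

Taking $k=2mw$ in (A.1) shows that $G_1(g)$ and $G_1(g')$ are at least $(m-2)x/\sqrt n$. Thus
$$\min\{G_1(U),G_1(V)\}\ge(m-2-A)\frac x{\sqrt n},\qquad G_1(U-V)\le(C+2A)\frac x{\sqrt n}.$$
Choose $m>2+2C+5A$. Lemma 1(ii) gives $\mathrm{CV}(1)<\mathrm{CV}(0)$. Hence $\limsup_n\Pr(\widehat K_n\ne0)>0$. □

**PROOF OF THEOREM 2.** *Sufficiency.* In both parts $xT(x)\to0$. Therefore $M\le n$ w.h.p., and
$$H(y)\le2\int_0^ytT(t)\,dt=o(y).$$
Lemma 5(i) gives $s^2=o_p(n)$. By Lemma 7(ii), $D_L/s^2\to\infty$ for $L<K$. In view of Lemmas 7(iii) and 8, it suffices to establish two facts.

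*Fact (A).* $G_K(U)^2=o_p(n)$, and hence the same holds for $V$.

*Fact (B).* $D_{K+1}/s^2\to\infty$ in probability.

*Verification for $K=1$.* From $H(y)=o(y)$, $\ell(t)\le t$ and (A.5), we obtain $\Lambda(n)=o(n)$. Apply Lemma 3 with $x=n$, conditionally on $M\le n$. This gives Fact (A).

If $H$ is bounded, then (5) holds, and Fact (B) follows from Lemmas 5(iv) and 7(i). Suppose that $H$ is unbounded, and put $y=A_0\sqrt n$. On $\{M>y\}$, Lemmas 5(ii) and 7(iv) give Fact (B). On $\{M\le y\}$, Lemma 5(i) gives $s^2=O_p\{H(y)\}$. Since $nH(y)/y^2=H(y)/A_0^2\to\infty$, Lemma 4 gives $G_1(U)^2/H(y)\to\infty$ in probability. Lemma 7(i) with $q=1$ then gives Fact (B) on this event too.

*Verification for $K\ge2$.* Condition (5) holds by Remark 1, so Fact (B) follows from Lemmas 5(iv) and 7(i).

For Fact (A), note that $M\le\sqrt n$ w.h.p., and that
$$m_4:=\mathbb E\big[|\varepsilon|^41\{|\varepsilon|\le\sqrt n\}\big]\le4\int_0^{\sqrt n}t^3T(t)\,dt=o(n).$$
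For an interval $I$, let $S_I$ be the sum over $I$ of the variables $U_i1\{|U_i|\le\sqrt n\}$, each centered at its expectation. Every interval with $h\le|I|<2h$ lies in one of at most $2n/h$ blocks of length at most $3h$. By Doob's inequality, the maximum of $|S_I|^4$ within one block has expectation at most $C\{h^2H(\sqrt n)^2+hm_4\}$. Summing over blocks and over dyadic $h$ gives
$$\mathbb E\max_I\frac{|S_I|^4}{|I|^2}\le Cn\{H(\sqrt n)^2+m_4\}=o(n^2).\tag{A.13}$$
Fact (A) now follows from (A.3).

*Necessity for $K\ge2$.* Suppose that $x^2T(x)\ge\delta>0$ for arbitrarily large $x$. Fix $A\ge A_0$ and take $n=\lfloor x^2/A^2\rfloor$. Eventually $2nT(A\sqrt n)\ge\delta/A^2$, so $\Pr(M>A\sqrt n)$ is bounded away from zero along this sequence.

We have $D_0\le Cn$. On $\{M>A\sqrt n\}$, apart from an event of vanishing probability, Lemmas 5(ii), 6(i) and 7(iv) give
$$\mathrm{CV}(K)-\mathrm{CV}(0)\ge M^2\{1/36-C/A^2-o_p(1)\}.$$
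For large $A$, this rules out consistency.

*Necessity for $K=1$.* Put $\varphi(x)=xT(x)$, and suppose that $\limsup\varphi>0$. There are $\delta\in(0,1)$ and arbitrarily large $x$ with
$$\varphi(x)\ge\delta\Big\{1+\sup_{y\le x}\varphi(y)\Big\}.$$
This is clear if $\varphi$ is bounded. Otherwise, choose points at which $\varphi$ attains at least half of its supremum over $[0,z]$, and let $z\to\infty$.

For such $x$, we have $H(y)\le2y\varphi(x)/\delta$ for all $y\le x$. Since $\ell(t)\le t$, it follows that $\Lambda(x)\le2x^2T(x)/\delta$. Fix $0<\gamma\le\delta/2$ and take $n=\lfloor\gamma/T(x)\rfloor$. Then
$$n\Lambda(x)\le(2\gamma/\delta)x^2\le x^2,\qquad n\le(\gamma/\delta)x.$$

Consider the event that exactly one error exceeds $x$ in norm and that it belongs to $U$. Its probability tends to $\gamma e^{-2\gamma}$. Condition on it and use the coupling. By Lemma 3, with conditional probability at least $1/2$ for large $x$, the nonzero entry of $g$ has norm at least $x/2$ and
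$$\max\{G_1(\xi),G_1(\xi')\}\le A(2\gamma/\delta)^{1/2}x/\sqrt n,$$
where $A$ does not depend on $\gamma$. Also, $G_1(\theta^O)$ and $G_1(\theta^E)$ are at most $C\sqrt n\le C(\gamma/\delta)x/\sqrt n$. By (A.2),
$$G_1(O)\ge(1/4-C\sqrt\gamma)\,x/\sqrt n,\qquad G_1(E)\le C\sqrt\gamma\,x/\sqrt n,$$
with $C$ not depending on $\gamma$. For small $\gamma$, Lemma 1(i) gives $\mathrm{CV}(1)>\mathrm{CV}(0)$, which rules out consistency. □

**PROOF OF PROPOSITION 1.** Suppose first that $\limsup\zeta_n/n>0$. Take standard normal errors and one jump of size $\Delta$ at the midpoint. Then $\mathrm{RSS}_0/(2n)\to1+\Delta^2/4$ and $\mathrm{RSS}_1/(2n)\to1$ in probability. Hence
$$\mathrm{BIC}(0)-\mathrm{BIC}(1)=n\log(1+\Delta^2/4)-\zeta_n+o_p(n).$$
For a sufficiently small fixed $\Delta$, this is negative w.h.p. along a subsequence.

Suppose now that $\zeta_n=o(n)$, and take $K=0$. Choose increasing $n_k$ with $k^2(1+\zeta_{n_k})/n_k\le2^{-k-1}$, and put $x_k^2=k(1+\zeta_{n_k})$. Let $F$ put mass $k/(2n_k)$ at each of $\pm x_k$, and distribute the remaining mass as a standard normal law. Its variance $\sigma^2$ is finite.

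At $n=n_k$, some error equals $\pm x_k$ with probability at least $1-e^{-2k}$. Isolating it gives $\mathrm{RSS}_0-\mathrm{RSS}_2\ge x_k^2/2$ w.h.p. Thus, w.h.p. along this subsequence,
$$\mathrm{BIC}(0)-\mathrm{BIC}(2)\ge n\,\frac{\mathrm{RSS}_0-\mathrm{RSS}_2}{\mathrm{RSS}_0}-2\zeta_n\ge\frac{k(1+\zeta_n)}{5\sigma^2}-2\zeta_n>0.\qquad\square$$

**PROOF OF THEOREM 3.** The case $K=0$ is contained in Theorem 1, so let $K\ge1$. By the law of large numbers, $s$ lies between two positive constants w.h.p. The sufficiency argument used identical distribution in four further places, which we treat in turn.

(a) *Divergence of the spurious gain.* Apply the proof of Lemma 4 with $F=F_0$ and $y=y_0$. Replace the restriction $2^j\le n/4$ by $2^j\le cn$, so that all $W_j$ involve only the first segment. This gives $G_2(U)\ge G_1(U)\to\infty$ in probability, which replaces Lemma 5(iii)–(iv).

(b) *Lemma 7(i)–(iii).* Exchangeability was used only to obtain $Z_1=O_p(s^2)$ and $\max_k|S_k|^2=O_p(ns^2)$. Both now follow from the Hájek–Rényi and Kolmogorov inequalities for the independent variables $U_i$, since their sample mean is $O_p(n^{-1/2})$.

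(c) *Fact (A).* Refining any $K$-point segmentation by the true change-points gives
$$G_K(U)^2\le(2K+1)\max_I|I|^{-1}\Big|\sum_{i\in I}U_i\Big|^2,$$
where $I$ ranges over intervals contained in a true segment. Apply (A.13) within each segment. The truncated means tend to zero, so $G_K(U)^2=o_p(n)$. The same holds for $V$.

(d) *Lemma 6.* Let $\Pi$ average over the true segments of the even half, and write
$$\langle e_L,V^\circ\rangle=\langle e_L-\Pi e_L,V^\circ\rangle+\langle e_L,\Pi V^\circ\rangle.$$
Since $\|\Pi V^\circ\|=O_p(1)$, the last term is $O_p(1)\|e_L\|$, uniformly in $L$. By (A.7), it is also $O_p(1)Q_L/\sqrt r$. It is therefore admissible in both parts of the lemma.

For the first term, permute the errors within each true segment. It becomes a sum of $K+1$ permutation statistics, each on at least $cn$ positions, with coefficients that sum to zero and have norm at most $\|e_L\|$. The variance and Bernstein bounds hold for each, with different constants. Moreover, for large $n$,
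$$|(\Pi e_L)_i|\le C(Q_L/n)^{1/2}\le\eta Q_L^{1/2}/m.$$
Outside the same set $\mathcal B$, the coefficients are thus at most $2\eta Q_L^{1/2}/m$. A retained entry falls in $\mathcal B$ with conditional probability at most $Cm|\mathcal B|/n$, as before. Hence Lemma 6 remains valid.

It follows that $D_K=O_p(1)$, and that $D_L\to\infty$ in probability for each fixed $L\ne K$. The proof of Lemma 8 now applies without change and gives consistency. □
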